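# Prior-Free Procedures with Asymptotically Exact Minimax Regret for Piecewise Stationary MABs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a piecewise stationary multi-armed bandit (PS-MAB), the reward distributions of $A$ arms change $N_T$ times in $T$ rounds. Published guarantees for procedures that are not told $N_T$ exceed the minimax lower bound by logarithmic factors. Those for modular Detection Augmented Bandit (DAB) procedures also need large, well separated changes. We show that not knowing $N_T$ costs nothing to first order, even in the leading constant. For every small $\epsilon$, one procedure satisfies
$$R_T\le R^*(T,N_T)+c\big(\epsilon\sqrt{N_T+1}+\epsilon^{-40}\big)\sqrt{AT}$$
for all $N_T$, where $R^*(T,N)$ is the minimax regret when $N$ is known and $c$ is universal. The ratio to the minimax regret can therefore be made to tend to one when $N_T\to\infty$, however slowly, with $A(N_T+1)\le T$. We assume nothing about the spacing of the changes, their size, or the suboptimality gaps.

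## I. Introduction

In each round $t\le T$ of a multi-armed bandit problem, an agent pulls an arm $a_t\in\{1,\dots,A\}$, $A\ge2$, and receives a reward $X_t$. An *instance* is a list of $A$ reward distributions. We assume that the means lie in $[0,1]$ and that the centered rewards are 1-sub-Gaussian. Any known range and noise level reduce to this case by rescaling.

A PS-MAB *environment* is a sequence of instances from a class $\mathcal C$, fixed in advance, with rewards independent across rounds. Its maximal constant stretches are its *segments*, and there are $N_T+1$ of them. Let $\mu_{a,t}$ be the mean of arm $a$ in round $t$, and let $\mu_t^*=\max_a\mu_{a,t}$. The regret and the minimax regret are
$$R_T=\mathbb E\sum_{t=1}^T(\mu_t^*-\mu_{a_t,t}),\qquad R^*(T,N)=\inf_{\text{procedures}}\ \sup_{N_T\le N}R_T .$$
The procedure in the infimum may depend on $N$. We call a procedure *prior-free* if it is not told the number of changes.

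Early methods, such as Exp3.S [2] and discounted or sliding-window UCB [3], are tuned using $N_T$. Another line of work restarts a stationary algorithm when a change detector fires [4]–[6]. Huang, Gerogiannis, Bose and Veeravalli [1] gave a modular analysis of such DAB procedures, later extended to structured bandits [7]. Their main theorem yields prior-free regret $O(\sqrt{AN_TT\log T})$. It requires a lower bound on the size of the changes and a separation condition on the change-points.

AdSwitch [8] attains the same order without these conditions. Up to further logarithms, the rate is also attained by the black-box reduction MASTER [9], by methods that count only important changes [10], [11], and recently against oblivious adversaries [12]. None of these results bounds the ratio $R_T/R^*(T,N_T)$ by a constant.

We show that this ratio can be driven to one. This is a bandit counterpart of sharp adaptivity in nonparametric estimation [13]. The proof has two parts:

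- Theorem 1 shows that $R^*$ is almost attained by *tuned* procedures whose guarantees add up over short intervals.
- Theorem 2 combines any such tuned procedures with any stationary algorithm. The result is prior-free and inherits the best tuned guarantee with coefficient one.

As a tool, we also prove a prior-free bound of order $\sqrt{A(N_T+1)T}$ (Lemma 4).

The closest approach to Theorem 2 is Bandit-over-Bandit [14], which selects a tuning in each block using Exp3. It pays an extra $T^{3/4}$, because block rewards fluctuate by as much as the block length. We cancel these fluctuations by running a reference procedure on a thin random subset of rounds. Tunings that are too costly to try for a whole block are audited on short random windows.

Several other ingredients are borrowed. Random exploration at many scales comes from [8], [9], and its last-in-first-out ordering from [10]. Splitting the regret at an optimistic target, with one test for each part, is due to [9]. Forming the target from average rewards appears in [15]. Continuing to sample only while the evidence is favorable follows data-efficient change detection [16], and scale-dependent thresholds follow [17], [18]. Restart counts drive exploration in [1], [6], [8], and measured improvements drive retuning in [12].

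Our result has two limitations. Unlike [1], we need a known range for the means. Also, our constants are very large and the optimal tuned procedures come from a minimax argument, so we make no claim of practicality.

## II. A Lower Bound on Regret in Terms of Tuned Procedures

Fix $T$ and $\epsilon\in(0,1/6]$. Below, $S$ is a guess for the number of segments.

**Definition 1.** Let $\rho$ be nondecreasing on $[1,T]$. A *tuned family with profile $\rho$* gives, for each $S\in[1,T]$, numbers $\lambda_S,b_S\ge0$ with
$$\lambda_ST+b_SS\le\rho(S).$$
For each integer $H\le\epsilon^2T$, it also gives a procedure $\mathcal P_{S,H}$ whose regret is at most $\lambda_SH+b_Sn$ on every environment with $H$ rounds and $n\le\epsilon^2S$ segments.

Call $\mathcal C$ *dominated* if all its distributions have densities with respect to one $\sigma$-finite measure. Gaussian and Bernoulli classes are examples.

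**Theorem 1.** *If $\mathcal C$ is dominated, there is a tuned family whose profile satisfies*
$$R^*(T,\lfloor S\rfloor-1)\ \ge\ (1-3\epsilon)\,\rho(S)\qquad\text{for all }S\in[1,T].$$

The proof is in Appendix A. The theorem does not evaluate $R^*$. It shows that matching the best tuned family is enough to match $R^*$.

## III. The Audited DAB Framework

The inputs are a stationary algorithm $\mathcal B$, a tuned family, an integer $V\ge A$, the horizon $T$, and $\epsilon$, where $1/\epsilon$ is a power of two. Each copy of an algorithm sees only the rewards of its own rounds.

### A. The Monitor

The monitor runs $\mathcal B$ with forced exploration until it raises an alarm. It has a depth $i\ge0$ and a parameter $\delta\le2^{-8}$. Put $D=2^iV$. There are stages $s=0,\dots,i$, and stage $s$ lasts $4^sV$ rounds. The full length is $L_i=\sum_{s\le i}4^sV\le\frac43 4^iV$.

**Targets.** The target of stage 0 is $u_0=1$. The target $u_{s+1}$ is
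$$\frac{(\text{total reward in stage }s)+h_s}{4^sV},\qquad h_s=2^{(i+s)/2}V/\delta,$$
clipped to $[0,1]$. Write $u(t)$ for the target in round $t$.

**Forced exploration.** At the start of each round, independently, at most one *sweep* is launched. It has order $j\in\{0,\dots,i\}$ with probability $\alpha_j=\delta2^{-j}/D$.

Let $u$ be the target at launch. The sweep visits the arms in turn. It leaves an arm at the first $r$ for which its $r$ rewards from that arm sum to less than
$$ru+2^j\psi(r/4^j),\qquad \psi(y)=8y-6\max\{y,y^{1/4}\}.$$
It finishes when it leaves the last arm. For $k=j,\dots,i$, it casts a *$k$-vote* if it is unfinished after
$$w_{j,k}=3(k-j+1)4^jA$$
pulls. It is discarded after its $i$-vote.

Each round goes to the most recently launched sweep that is still active. If there is none, it goes to a copy of $\mathcal B$, which is restarted in each stage $s$ with horizon $4^sV$.

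**Alarms.** The monitor stops with an alarm after round $t$ if either of the following holds:

- **(D1)** $\sum_{r\le t}(u(r)-X_r)>32D/\delta$.
- **(D2)** For some $k$, the number of $k$-votes is at least $\alpha_kt+i-k+1/\delta$.

### B. The Reference Procedure

The procedure $\mathcal R$ with horizon $H$ uses $\delta=2^{-8}$. It starts at the largest $i$ with $L_i\le H$. It runs $\lceil16H/L_i\rceil$ monitors of depth $i$ in succession, then lowers $i$ by one and repeats. If no depth is available, it plays arbitrarily.

### C. The Sentinel

The overall procedure moves through *levels* $z=1/\epsilon,\,2/\epsilon,\,4/\epsilon,\dots$. At level $z$, set
$$B=z^{78},\qquad H=\lceil T/B\rceil,\qquad L=\lceil H/z^{15}\rceil,\qquad \Theta=z^{34}\sqrt{VT/B}.$$
Let $\mathcal G=\{(1+\epsilon)^j:j\ge0\}\cap[1,T]$. A guess $S\in\mathcal G$ is *near* if $z^2B\le S<z^{52}B$, and *far* if $S\ge z^{52}B$.

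The sentinel handles all far guesses at once. If there is no far guess, or if $L<V$, it just runs $\mathcal R$ and never reports. Otherwise it cuts its rounds into $z^{15}$ consecutive *parts* of length $L$, the last ones possibly short or empty.

In each part it runs a monitor with $\delta=z^{-5}$ and the least depth with $L_i\ge L$. After an alarm, a fresh $\mathcal R$ completes the part. The sentinel *reports* if a uniformly chosen part had an alarm.

These monitors also perform **audits**. For each far $S$, put
$$g_S=\sqrt{VS/T},\quad x_S=SL/T,\quad \ell_S=\lceil zT/S\rceil,\quad p_S=x_S^{-3/4},\quad W_S=2z^2g_S\ell_S .$$
Cut each stage, truncated at round $L$, into windows of length $\ell_S$ and a shorter remainder. Each window is selected at its start, independently, with probability $p_S$. A selected window gets a fresh copy of $\mathcal P_{S,\ell_S}$. Sweeps have first claim on a round, then selected windows in decreasing order of $S$, and then $\mathcal B$.

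The *score* of a selected window is the sum of $X_t-u(t)$ over the rounds its copy plays, clipped to $[-W_S,W_S]$. There is one more alarm:

- **(D3)** For some far $S$, the scores of its completed selected windows sum to more than $p_Sg_SL/z$.

### D. Guarded Blocks and the Overall Procedure

The *candidates* at level $z$ are the sentinel and the procedures $\mathcal P_{S,H}$ with $S$ near. A *guarded block* runs one candidate for $H$ rounds, or until time $T$.

At the start of the block, each round is assigned independently to a lane $J_t\in\{0,1,2\}$. Lanes 1 and 2 have probability $z^{-2}$ each and run independent copies of $\mathcal R$. Lane 0 runs the candidate. With $\omega=z^2-2$, define
$$Y_t=\max_{l\in\{1,2\}}\ \sum_{r\le t}X_r\big(\omega\mathbf 1\{J_r=l\}-\mathbf 1\{J_r=0\}\big).$$
If $Y_t>\Theta$, the guard *trips*, a fresh $\mathcal R$ completes the block, and the *loss* is $y=\Theta$. Otherwise $y=\max\{Y,-\Theta\}$, where $Y$ is the final value of $Y_t$. The block is *flagged* if the guard trips, if $Y<-\Theta$, or if the candidate is the sentinel and reports.

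**Procedure 1 (Audited DAB).** For $z=1/\epsilon,2/\epsilon,\dots$, until time $T$:

1. If $z^{80}>T$, play arbitrarily to the end.
2. Give each of the $M$ candidates weight one, and set a counter to zero.
3. While the counter is below $z^{-4}B$:
   - Let $\pi$ be the normalized weights. Draw a candidate $\mathcal P$ from $p=(1-z^{-34})\pi+z^{-34}/M$, and run a guarded block with it.
   - Multiply its weight by $\exp\big(-z^{-36}(y+\Theta)/(2\Theta\,p(\mathcal P))\big)$.
   - If the block is flagged, add $1/p(\mathcal P)$ to the counter.

## IV. Modular Regret Analysis

### A. Requirements for the Components

**Property 1 (stationary algorithm).** For each $m\le4T$, $\mathcal B$ with horizon $m$ has regret at most $\sqrt{Vm}$ on every instance in $\mathcal C$.

**Property 2 (tuned family).** The profile satisfies $\rho(S)\le\sqrt{VST}$.

MOSS [17] has regret at most $39\sqrt{Am}$ plus the sum of the gaps [19, Theorem 9.1]. Regret is also at most $m$, so MOSS satisfies Property 1 for every $V\ge1600A$. UCB satisfies it with $V=O(A\log T)$. Nothing is assumed about $\mathcal B$ after a change.

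### B. The Modular Regret Bound

Throughout, $c$ denotes a universal constant whose value may change between occurrences.

**Theorem 2.** *There is a universal $\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and Properties 1 and 2 hold, then on every environment Procedure 1 satisfies*
$$R_T\le\rho(N_T+1)+c\,\epsilon\sqrt{V(N_T+1)T}+c\,\epsilon^{-40}\sqrt{VT}.$$

The proof is in Appendix B. The first term is the guarantee of the correctly tuned procedure. The second pays for the side lanes, the audits, the flagged blocks and the selection among candidates. The third is the cost of starting at level $1/\epsilon$. There is no counterpart of the separation condition in [1, Theorem 3].

### C. Application to Exact Minimax Regret

**Corollary 1.** *Let $\mathcal C$ be a dominated class, the class of all instances, or the class of all instances with rewards in $[0,1]$. For each $\epsilon\le\epsilon_0$ with $1/\epsilon$ a power of two, there is a prior-free procedure such that, on every environment,*
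$$R_T\le R^*(T,N_T)+c\big(\epsilon\sqrt{N_T+1}+\epsilon^{-40}\big)\sqrt{AT}.$$

*Proof.* Take $\mathcal B$ to be MOSS. Lemma 4 with $V=1600A$ gives $R^*(T,N)\le c\sqrt{A(N+1)T}$. For dominated $\mathcal C$, the family from Theorem 1 therefore satisfies Property 2 when $V$ is a large enough constant multiple of $A$. Now apply Theorem 2.

For the class of all instances, feed the tuned procedures $(X_t+\epsilon\zeta_t)/\sqrt{1+\epsilon^2}$, with independent standard Gaussians $\zeta_t$. This maps $\mathcal C$ into a dominated subclass and divides all gaps by $\sqrt{1+\epsilon^2}$. Apply Theorem 1 to that subclass, whose minimax regret is no larger. The extra factor is absorbed in $c\epsilon$. For rewards in $[0,1]$, feed them $\mathrm{Bernoulli}(X_t)$ instead. ∎

**Corollary 2.** *Let $\mathcal C$ be the class of all instances, or of all unit-variance Gaussian instances. For each $n\ge1$, there is one procedure that satisfies*
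$$\sup_{N_T\le N}R_T\le\big(1+c\,n^{-1/82}\big)\,R^*(T,N)$$
*simultaneously for all $N$ with $n\le N+1\le T/A$.*

*Proof.* When $N+1$ divides $T$, [1, Theorem 2] gives $R^*(T,N)\ge\frac1{27}\sqrt{(A-1)(N+1)T}$. Its unit-variance Gaussian instances have means in $[0,1]$ if $A(N+1)\le T$. Rounding $T$ down gives $R^*(T,N)\ge\frac1{54}\sqrt{A(N+1)T}$ throughout the stated range. Apply Corollary 1 with the largest admissible $\epsilon\le n^{-1/82}$. ∎

Letting $n\to\infty$ with $T$, at any rate, makes the ratio tend to one uniformly in $N$ and $A$. By the definition of $R^*$, no procedure has a ratio below one.

## V. Conclusions

Once the number of changes diverges, knowing it has no first-order value in a PS-MAB. This holds without separation or gap conditions, and the proof never needs the value of the optimal constant. We leave open the evaluation of that constant, the best dependence on $\epsilon$, and the design of a practical procedure with the same guarantee.

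## Appendix A. Proof of Theorem 1

Set $\rho(S)=R^*(T,\lfloor S\rfloor-1)/(1-3\epsilon)$ and $\eta=\epsilon^2$. Fix $S$ with $\eta S\ge1$, since otherwise the requirement is vacuous.

Represent a procedure by functions $f_t(a_1,\dots,a_t;x_1,\dots,x_{t-1})$, the products of its first $t$ action probabilities. They are characterized by $0\le f_t\le1$ and $\sum_{a_t}f_t=f_{t-1}$ almost everywhere, with $f_0=1$. Procedures thus form a convex, weak-* compact subset of a product of $L^\infty$ spaces. The regret on a fixed environment is a finite sum of integrals of the $f_t$ against products of densities. It is therefore affine and continuous.

Let $\mathcal K$ be the compact convex set of tuples $(\lambda,b,(\mathcal P_H)_{H\le\eta T})$ with $\lambda,b\ge0$ and $\lambda T+bS=\rho(S)$. For an environment $e$ with $H_e\le\eta T$ rounds and $n_e\le\eta S$ segments, let
$$\phi_e=R(\mathcal P_{H_e},e)-\lambda H_e-bn_e,$$
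where $R$ denotes regret. We need a point of $\mathcal K$ at which every $\phi_e\le0$.

Suppose there is none. By compactness, finitely many of these constraints are already infeasible. Separation in finite dimension then gives a finitely supported law for $e$ with $\mathbb E\phi_e>0$ throughout $\mathcal K$. Taking the two extreme choices of $(\lambda,b)$ gives
$$\beta:=\min_{(\mathcal P_H)}\mathbb E R(\mathcal P_{H_e},e)>\rho(S)\max\{\mathbb EH_e/T,\ \mathbb En_e/S\}.\tag{1}$$

Concatenate independent draws $e_1,e_2,\dots$. Stop after the first draw $K$ at which
$$x=\sum_{r\le K}H_{e_r}/T\qquad\text{or}\qquad y=\sum_{r\le K}n_{e_r}/S$$
exceeds $1-\eta$. Then $x,y\le1$. Repeating the last instance gives an environment with $T$ rounds and at most $S$ segments.

Draw $r$ is independent of the earlier history and of the event $\{r\le K\}$. Every procedure therefore has average regret at least $\beta\,\mathbb EK$. By (1) and Wald's identity,
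$$R^*(T,\lfloor S\rfloor-1)>\rho(S)\max\{\mathbb Ex,\mathbb Ey\}.$$

By symmetry, assume $\mathbb Ey\le\mathbb Ex$. The increments of $y-x$ then have nonpositive mean, and their squares are at most $\eta(H_e/T+n_e/S)$. Centering them and applying Wald's second identity gives $\mathbb E(y-x)_+\le\sqrt{2\eta}$. Since $x+(y-x)_+>1-\eta$, we get $\mathbb Ex\ge1-\eta-\sqrt{2\eta}\ge1-3\epsilon$. This contradicts the definition of $\rho$. ∎

## Appendix B. Proof of Theorem 2

We take $\epsilon_0\le2^{-82}$ sufficiently small. In particular, $M\le2+100z\log z\le z^2$.

Write $\xi_t=X_t-\mu_{a_t,t}$. We use Doob's $L^2$ inequality and the bound $\mathbb P(\max_{r\le n}\Xi_r\ge v)\le e^{-v^2/(2n)}$ for partial sums $\Xi_r$ of $\pm\xi$.

We may give each component its own independent array of rewards without changing the law of the process. A component keeps its regret guarantee if it receives fewer rounds than its horizon, at times independent of its own randomness and rewards. Indeed, a subsequence has no more segments, it can be padded with its last instance, and regret increments are nonnegative. When convenient, we continue a monitor or a block hypothetically, ignoring alarms and the guard.

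### 1) Sweeps

**Lemma 1.** *Consider a sweep of order $j$ with target $u$ on an instance with optimal mean $\mu^*$.*

*(a) If $\mu^*\ge u+8\cdot2^{-j}$, it finishes with probability at most $0.01$.*

*(b) If $u=\mu^*$, it casts a $k$-vote with probability at most $4^{-(k-j+1)}$, and its expected regret $r_j$ satisfies $\sum_j2^{-j}r_j\le170A$. On the same samples, raising $u$ can only reduce the pulls of each arm.*

*Proof.* Write $y=r/4^j$.

(a) To leave an optimal arm, the sweep needs $\Xi_r<-6\cdot2^j\max\{y,y^{1/4}\}$ for some $r$. Over $y\in(2^{l-1},2^l]$, this has probability at most $\exp(-9\cdot2^{|l-1|/2})$. The sum over $l\in\mathbb Z$ is below $0.01$.

(b) Take an arm with gap $\Delta$. Put $x=2^j\Delta$ and $y_0=\min\{1,(12/x)^{4/3}\}$. Staying on this arm after $r$ pulls requires $\Xi_r\ge2^j(xy+\psi(y))$. For $y\ge y_0$, the right side is at least $2^j(x/2+2)y$. Hence the number of pulls $P$ of this arm satisfies
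$$\mathbb P(P>r)\le\exp\big(-(x/2+2)^2y/2\big),\qquad y\ge y_0.\tag{2}$$
In particular, $\mathbb P(P>h4^j)\le e^{-2h}$ for integers $h\ge0$, so $\mathbb Ee^{P/4^j}\le e/(1-e^{-1})\le e^{3/2}$. By independence across arms, for $h\ge1$ the total exceeds $3h4^jA$ with probability at most $e^{3A/2-3hA}\le4^{-h}$.

Summing (2) gives $\mathbb EP\le1+4^jy_0+8\cdot4^j/(x+4)^2\le1+2\cdot4^jy_0$. Thus
$$2^{-j}\Delta\,\mathbb EP\le2^{-j}+2\min\{x,\,12(12/x)^{1/3}\}.$$
Since $x$ doubles with $j$, the sum over $j$ is at most $2+2\big(24+12/(1-2^{-1/3})\big)\le170$. Monotonicity in $u$ follows from the stopping rule. ∎

### 2) False alarms

The following relations hold for a monitor inside the sentinel and a far $S$, with subscripts dropped. They follow from the definitions and Property 2:
$$x\ge z^{37},\qquad g^2L=Vx,\qquad \frac{zV}{g^2}\le\ell\le\frac{2zV}{g^2},\qquad \frac{2z^3V}{g}\le W\le\frac{4z^3V}{g},\tag{3}$$
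$$\lambda_S\le g,\qquad b_S\le V/g,\qquad \tfrac12\sqrt{L/V}\le2^i\le2\sqrt{L/V},\qquad \sum_{S\text{ far}}x_S^{-1/4}\le8z^{-8}.\tag{4}$$
The last sum is geometric, and we used $1-(1+\epsilon)^{-1/4}\ge\epsilon/8\ge1/(8z)$. Also, both $\ell$ and $H$ are at most $\epsilon^2T$, as Definition 1 requires.

**Lemma 2.** *On a stationary environment, a monitor, with or without audits, raises an alarm with probability at most $20\delta$.*

*Proof.* Consider the modified process in which each target is replaced by $\max\{u_s,\mu^*\}$.

*Alarm (D1).* Let $U_s$ be the sum of the gaps of the arms pulled in stage $s$, plus the largest absolute partial sum of noise in that stage. The contributions to $\mathbb EU_s$ are bounded as follows:

- The copy of $\mathcal B$ contributes at most $2^sV$.
- Sweeps contribute at most $\frac43 4^sV\cdot170\delta A/D\le2^sV$, by Lemma 1(b).
- Each selected window costs at most $g\ell+V/g\le2g\ell$. By (3) and (4), audits contribute at most $2\cdot4^sV\sum_Sp_Sg_S\le2^sV$.
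- Noise contributes at most $2\cdot2^sV$.

By Markov's inequality, $U_s\le h_s$ for all $s$, except with probability $5\delta\sum_s2^{-(i-s)/2}\le18\delta$. On this event, the unmodified targets satisfy
$$\mu^*\le u_{s+1}\le\mu^*+2h_s/(4^sV),$$
so the modification is never active. The sum in (D1) is then at most $V+9\sum_sh_s\le32D/\delta$.

*Alarm (D2).* Attach an independent sample table to the possible launch in each round. Mark a round if it launches a sweep that would cast a $k$-vote with target $\mu^*$. The marks are i.i.d. and dominate the actual votes. Their mean is at most $\sum_{j\le k}\alpha_j4^{-(k-j+1)}\le\alpha_k/2$.

Hence $\exp(\#\{\text{marks up to }t\}-\alpha_kt)$ is a supermartingale. By Ville's inequality, (D2) has probability at most $\sum_{k\le i}e^{-(i-k)-1/\delta}\le\delta$.

*Alarm (D3).* A score is at most the clipped noise sum $\Xi$ of its copy. Given the past and the selection, $\Xi$ has mean zero and variance at most $\ell$. Since $(v-W)_+\le v^2/(4W)$, its clipped version has mean at most $\ell/(4W)$.

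Divide these clipped sums by $p$. Their conditional means total at most $L/(4W)\le gL/(2z)$, and their conditional variances total at most $L/p$. By the maximal Chebyshev inequality, the guess $S$ causes an alarm with probability at most $4z^2/(pg^2L)\le4z^2x^{-1/4}$. By (4), these probabilities sum to at most $32z^{-6}\le\delta$. ∎

### 3) Regret of a monitor

Let $\tau$ be the last round of a monitor, which may be cut off at a fixed time. Let $n_\tau$ be the number of segments meeting $[1,\tau]$. Define the *excess* $e_t=\mu_t^*-u(t)\le1$.

**Lemma 3.** *The following hold on every environment, with or without audits.*

*(a) The regret is at most $\mathbb E\sum_{t\le\tau}e_t+cD/\delta$.*

*(b) For $0\le k\le k'\le i$,*
$$\mathbb E\sum_{t\le\tau}e_t\mathbf 1\{e_t\ge8\cdot2^{-k}\}\le c\Big[(k'-k+1)2^kV\,\mathbb En_\tau+2^{-k'}\mathbb E\tau+(i-k'+1)D/\delta^2\Big].$$

*Proof.* (a) Since (D1) did not fire before $\tau$,
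$$\sum_{t\le\tau}(u(t)-\mu_{a_t,t})\le1+32D/\delta+\max_{t\le L_i}\Big|\sum_{r\le t}\xi_r\Big|.$$
The last term has mean at most $2\sqrt{L_i}\le3D$.

(b) A *piece* is the intersection of a segment and a stage. On a piece the excess is a constant $e$, determined when the piece starts. If $e\ge8\cdot2^{-k}$, choose $j\le k$ with $8\cdot2^{-j}\le e<16\cdot2^{-j}$, and put $w=w_{j,k'}$. Call a round $t$ of such a piece *interior* if $[t,t+2w-1]$ lies in the piece.

The non-interior rounds of the piece have total excess at most $2we\le96(k'-j+1)2^jV$, which is nondecreasing in $j\le k'$. At most $n_\tau$ pieces start by $\tau$ and end together with a segment. These give the first term.

For the piece that ends stage $s$, the non-interior total is at most $16\cdot2^sV$ if $j\ge s$, by the length of the stage. If $j<s$, it is at most $96(i-s+1)2^sV$. These totals sum to at most $cD$.

For interior $t$, let $Z_t$ indicate that all of the following occur:

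- A sweep of order $j$ is launched at $t$.
- It casts its $k'$-vote within $[t,t+2w-1]$.
- No other sweep of order $j$ is launched in that interval.

The expected number of pulls requested by one round's launch is at most
$$\sum_l\alpha_lw_{l,i}\le12\delta.\tag{5}$$
Condition on the past and on the launch at $t$. By (5), later sweeps take more than $w$ of the $2w$ rounds with probability at most $24\delta$. Another launch of order $j$ has probability at most $2w\alpha_j\le24\delta$. Together with Lemma 1(a), this gives
$$\mathbb E[Z_t\mid\text{past}]\ge\alpha_j/2\ge\delta e_t/(32D).$$

The intervals with $Z_t=1$ are disjoint, so at most one contains $\tau$. Since (D2) did not fire before $\tau$,
$$\sum_{t\le\tau}Z_t\le\alpha_{k'}\tau+i-k'+1/\delta+1.$$
The event $\{t\le\tau\}$ is determined before round $t$. Taking expectations and multiplying by $32D/\delta$ bounds the interior rounds. ∎

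**Lemma 4.** *On an environment with $H$ rounds and $n$ segments, $\mathcal R$ has regret at most $c\sqrt{VnH}$.*

*Proof.* The claim is trivial if $H<nV$. Otherwise let $k$ be the largest integer with $nL_k\le H$. Then $2^kVn\le2^{-k}H\le c\sqrt{VnH}$.

By Lemma 3 with $k'=k$, a monitor of depth $i\ge k$ costs at most
$$c\big[2^{-k}\mathbb E\tau+2^kV\,\mathbb E(n_\tau-1)+(i-k+1)2^iV\big].$$
Over all monitors, the durations total at most $H$, and the terms $n_\tau-1$ total at most $n$. There are at most $17H/(4^iV)$ monitors of depth $i$. So all depths $i\ge k$ together cost at most $c2^{-k}H$. The same calculation with $i$ in place of $k$ shows that a depth $i<k$, if reached, costs at most $c2^{-i}H$.

By Lemma 2, each monitor has conditional probability at least $1/2$ of either lasting $L_i$ rounds or containing the last round of a segment. At most $H/L_i+n$ monitors of depth $i$ can do so. For $i\le k$, the expected number of monitors of depth $i$ is thus at most $4H/L_i$. That depth is therefore exhausted with conditional probability at most $1/4$.

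The remaining regret is at most $\sum_{i<k}4^{i-k}c2^{-i}H+4^{-k-1}H\le c2^{-k}H$. ∎

### 4) The sentinel

**Lemma 5.** *Let $S$ be far. On a part with $n$ segments, the audited monitor has regret at most*
$$\lambda_SL+b_Sn+\frac cz\,(gL+Vn/g).$$

*Proof.* Put $\bar e_t=\min\{e_t,z^2g\}$. The term $cD/\delta$ in Lemma 3(a) is at most $cz^5\sqrt{VL}\le cgL/z$. It remains to bound the sums of $e_t-\bar e_t$ and of $\bar e_t$.

*Large excess.* If $z^2g>1$, then $e_t=\bar e_t$. Otherwise choose $k$ with $8\cdot2^{-k}\le z^2g<16\cdot2^{-k}$, and let $k'=k+3\log_2z$. By (3) and (4), $1\le2^{i-k'}\le\sqrt x$. Lemma 3(b) gives
$$\mathbb E\sum_{t\le\tau}(e_t-\bar e_t)\le c\Big[\frac{\log z}{z^2}\,\frac{Vn}g+\frac{gL}z+\frac{z^{10}\log x}{\sqrt x}\,gL\Big]\le\frac cz(gL+Vn/g).$$

*Moderate excess.* Fix a window $I$ for the guess $S$, with $n_I$ segments. The quantity
$$E_I=\max\Big\{\sum_{t\in I}\bar e_t,\,-W\Big\}\le W/2$$
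is determined before $I$ starts. Let $d_I$ count the rounds of $I$ claimed by sweeps or by larger guesses. Given the past, $d_I$ is independent of whether $I$ is selected. Let $\Lambda_I$ be the mean score, given the past and given that $I$ is selected. We claim that
$$E_I\le\Lambda_I+\lambda_S\ell+b_Sn_I+z^2g\,\mathbb E[d_I\mid\text{past}]+\frac{\ell}{2W}+2W\mathbf 1\{n_I>\epsilon^2S\}.\tag{6}$$

Since $\Lambda_I\ge-W$, this is clear if $n_I>\epsilon^2S$ or $E_I=-W$. Otherwise let $O\subseteq I$ be the rounds played by the window's copy, $G$ the sum of its gaps, and $\Xi$ the sum of its noise. Because $\sum_{t\in O}\bar e_t\le W/2$, the score is at least
$$\sum_{t\in O}\bar e_t-G+\min\{\Xi,W/2\}.$$
The target is constant on $I$, so $O$ does not depend on the copy's own randomness or rewards. Hence $\mathbb EG\le\lambda_S\ell+b_Sn_I$ and $\mathbb E\min\{\Xi,W/2\}\ge-\ell/(2W)$. Finally, $\sum_{t\in O}\bar e_t\ge E_I-z^2gd_I$. This proves (6).

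Sum (6) over the windows that start by $\tau$, and take expectations. Since (D3) did not fire before $\tau$, and at most one window contains $\tau$,
$$\mathbb E\sum_I\Lambda_I\le gL/z+W/p\le2gL/z.$$
The other terms are bounded using (3)–(5):

- We have $\sum_In_I\le n+L/\ell$, and $(V/g)L/\ell\le gL/z$.
- We have $\mathbb E\sum_Id_I\le(12\delta+\sum_{S'}p_{S'})L\le cz^{-5}L$.
- The terms $\ell/(2W)$ total at most $L/(2W)\le gL/z$.
- The last term of (6) is at most $2Wz^2n_I/S\le Vn_I/(zg)$.

It remains to compare $\sum_{t\le\tau}\bar e_t$ with $\sum_IE_I$. The window containing $\tau$ adds at most $2W\le gL/z$. The remainders have total length at most $\sum_s\sqrt{4^sV\ell}\le4\sqrt{L\ell}$, so they add at most $4z^2gL\sqrt{2z/x}\le gL/z$. ∎

**Lemma 6.** *Suppose the sentinel receives at most $H$ rounds with at most $n$ segments, and reports with probability $q$. Then $q\le20z^{-5}+nz^{-15}$. For each far $S$, its regret is at most*
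$$\lambda_SH+b_Sn+\frac cz(gH+Vn/g)+c\sqrt{qVHn}.$$

*Proof.* Fewer than $n$ parts are non-stationary, so Lemma 2 bounds $q$.

If $L<V$, then $g^2=Vx/L\ge z^2$, and the regret is at most $H\le gH/z$. Otherwise sum Lemma 5 over the parts. Their nominal lengths total at most $H+z^{15}$, and their segment counts total at most $n+z^{15}$. By Lemma 4 and Cauchy–Schwarz, the runs of $\mathcal R$ after alarms cost at most $c\sqrt{qVH(n+z^{15})}$. All terms arising from $z^{15}$ are at most $cgH/z$, because $H\ge z^{52}$ and $g^2H\ge z^{52}V$. ∎

### 5) A guarded block

Fix a block with $n$ segments. For a candidate, let $r$ be the expected regret of the block, $\bar y$ the expected loss, and $q$ the probability of a flag. Let $\bar G$ be the candidate's expected regret on lane 0 when the guard is ignored.

**Lemma 7.** *There is a number $f\le cz\sqrt{VHn}$, the same for all candidates, such that*
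$$r\le\bar y+f+c\,(z\sqrt q+1/z)\sqrt{VHn},\tag{7}$$
$$\bar y+f\le\bar G+cz\sqrt{qVHn}.\tag{8}$$
*The probability that the guard trips or $Y<-\Theta$ is at most $(\bar G+cz\sqrt{VHn})/\Theta$.*

*Proof.* Continue all lanes to the end of the block. Let $G_t$, $F^1_t$ and $F^2_t$ be the cumulative gaps on lanes 0, 1 and 2. An omitted time index denotes the final value. Define
$$M^0_t=\sum_{v\le t}\xi_v\mathbf 1\{J_v=0\},$$
$$M^l_t=\sum_{v\le t}\Big[\mu_v^*\big(\omega\mathbf 1\{J_v=l\}-\mathbf 1\{J_v=0\}\big)+\omega\xi_v\mathbf 1\{J_v=l\}\Big],\qquad l=1,2.$$
Then $Y_t=G_t-M^0_t-\min_{l=1,2}(\omega F_t^l-M_t^l)$. Put
$$F=\min_{l=1,2}(\omega F^l-M^l),\qquad f=\mathbb EF,\qquad Z=1+\omega\min\{F^1,F^2\}+\sum_{l=0}^2\max_t|M_t^l|.$$
The law of $F$ does not depend on the candidate. Moreover,
$$G=Y+F+M^0,\qquad \mathbb EM^0=0,\qquad |Y_t-G_t|\le Z,\qquad |F|+|M^0|\le Z.$$

For independent nonnegative $U$ and $U'$, Markov's inequality gives
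$$\mathbb E\min\{U,U'\}^2=\int_0^\infty2v\,\mathbb P(U>v)\,\mathbb P(U'>v)\,dv\le2\,\mathbb EU\,\mathbb EU'.$$
Given the lanes, $F^1$ and $F^2$ are independent. Lemma 4 therefore yields $\mathbb E\min\{F^1,F^2\}^2\le cVnH/z^2$. Doob's inequality gives $\mathbb E\max_t|M_t^l|^2\le cz^2H$. Hence
$$\mathbb EZ^2\le cz^2VHn,\qquad \mathbb E[Z\mathbf 1_{\rm flag}]\le cz\sqrt{qVHn}.$$
In particular, $f\le\mathbb EZ\le cz\sqrt{VHn}$.

If the guard trips at $t$, then $G_t\le G_{t-1}+1\le\Theta+2Z$. If it never trips, then $y\ge Y$. In both cases, the gaps that the candidate actually incurs total at most $y+F+M^0+3Z\mathbf 1_{\rm flag}$. By Lemma 4, the side lanes cost at most $c\sqrt{VHn}/z$, and completing the block after a trip costs at most $cq\sqrt{VHn}$. This proves (7).

A trip implies $\Theta\le G+Z\le Y+2Z$. The event $Y<-\Theta$ implies $\Theta\le Z$, because $Y\ge-Z$. Hence $y\le Y+2Z\mathbf 1_{\rm flag}$, which proves (8). Both events imply $G+Z\ge\Theta$, so Markov's inequality gives the last claim. ∎

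### 6) One level

Index the blocks of a level by $m$. Let $H_m$ be the length of block $m$, $n_m$ its number of segments, and $R_m$ the sum of its gaps.

**Lemma 8.** *Let $z^{80}\le T$, and condition on the history before level $z$.*

*(a) If $S\in\mathcal G$, $S\ge z^{80}$ and $N_T\le2S$, then*
$$\mathbb E\sum_m\big[R_m-\lambda_SH_m-b_S(n_m-1)\big]\le\frac cz\sqrt{VST}.$$

*(b) If $N_T\le z^{81}$, the counter reaches its threshold with probability at most $c/z$.*

*Proof.* There are at most $B$ blocks, and $H\le2T/B$. Let $Q_m$ be the sum of the flag probabilities of all candidates in block $m$. It equals the conditional mean of the counter's increment. Increments are at most $z^{36}$, so
$$\mathbb E\sum_mQ_m\le2z^{-4}B.\tag{9}$$

(a) Let $\mathcal P^*$ be $\mathcal P_{S,H}$ if $S$ is near, and the sentinel if $S$ is far. Write $\bar y_m^*$ for its expected loss, and $\bar y_m$ for that of the chosen candidate.

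We use the Exp3 argument [2]. Let $\hat y_m$ be the vector equal to $(y+\Theta)/(2\Theta p(\mathcal P))$ at the chosen candidate and zero elsewhere. With $\kappa=z^{-36}$, exponential weights satisfy, on every path,
$$\sum_m\langle\pi_m,\hat y_m\rangle-\sum_m\hat y_m(\mathcal P^*)\le\frac{\log M}\kappa+\frac\kappa2\sum_m\langle\pi_m,\hat y_m^2\rangle.$$
The conditional mean of $\langle\pi_m,\hat y_m^2\rangle$ is at most $2M$. Whether block $m$ is played is decided before it starts. Therefore
$$\mathbb E\sum_m(\bar y_m-\bar y_m^*)\le2\Theta\Big(z^{-34}B+\frac{\log M}\kappa+\kappa MB\Big)\le6\sqrt{VBT}\le\frac6z\sqrt{VST}.$$

Apply (7) to the chosen candidate and (8) to $\mathcal P^*$. Since $\sum_mn_m\le N_T+B\le3S$, Cauchy–Schwarz and (9) bound the error terms by
$$c\,\mathbb E\sum_m(z\sqrt{Q_m}+1/z)\sqrt{VHn_m}\le\frac cz\sqrt{VST}.$$

It remains to bound the terms $\bar G$ for $\mathcal P^*$. If $S$ is far, apply Lemma 6 given the lanes, and then Jensen's inequality. The last term in that lemma is covered by the preceding display, and $\sum_m(gH+Vn_m/g)\le5\sqrt{VST}$.

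If $S$ is near, Definition 1 gives $\bar G\le\lambda_SH+b_Sn_m$, except in the at most $3z^2$ blocks with $n_m>\epsilon^2S$. In those blocks, use $\bar y_m^*+f\le\Theta+cz\sqrt{VHn_m}$ in place of (8). They contribute at most $3z^2\Theta+cz^2\sqrt{VHS}\le c\sqrt{VST}/z$.

Finally, only the last block can be short. Replacing $H$ by $H_m$ and $n_m$ by $n_m-1$ thus costs at most $\lambda_SH+b_SB\le c\sqrt{VST}/z$.

(b) Suppose $n_m\le z^{10}$. Then every candidate has $\bar G\le cz^{26}\sqrt{VT/B}$. For near guesses, this follows from Property 2. For the sentinel, it follows from Lemma 6 with the smallest far guess, or from Lemma 4 if there is none.

By Lemmas 6 and 7, $Q_m\le cMz^{-8}+21z^{-5}\le cz^{-5}$. There are at most $N_T/z^{10}$ other blocks, and each has $Q_m\le z^2$. The final counter therefore has mean at most $cz^{-5}B$, and Markov's inequality applies. ∎

### 7) Summing over levels

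If $2\epsilon^{-80}>T$, the bound $R_T\le T$ suffices. Otherwise let $S$ be the largest point of $\mathcal G$ not exceeding $\max\{N_T+1,2\epsilon^{-80}\}$. Let $z^*$ be the first level with $(z^*)^{81}\ge N_T+1$.

Every level $z\le z^*$ satisfies $z^{80}\le S$. This is immediate if $z^*=1/\epsilon$. Otherwise $S>\frac12(z^*/2)^{81}\ge(z^*)^{80}$.

Across all levels, the lengths $H_m$ total at most $T$, and the terms $n_m-1$ total at most $N_T\le(1+\epsilon)S$. Also $\sum_z1/z\le2\epsilon$. By Lemma 8(a), the levels up to $z^*$ cost at most
$$\lambda_ST+b_SN_T+c\epsilon\sqrt{VST}\le\rho(S)+c\epsilon\sqrt{VST}.$$

By Lemma 8(b), the level $z=2^rz^*$, $r\ge1$, is reached with probability at most $(c\epsilon)^r$. Given that it is reached, it costs at most $c2^{40r}\sqrt{VST}$. If $2z^{80}>T$, this follows because the regret is at most $T$. Otherwise it follows from Lemma 8(a), applied with the largest grid point not exceeding $\max\{N_T+1,2z^{80}\}$. For $\epsilon_0$ small enough, these levels contribute at most $c\epsilon\sqrt{VST}$ in total.

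Hence $R_T\le\rho(S)+c\epsilon\sqrt{VST}$. If $N_T+1\ge2\epsilon^{-80}$, then $S\le N_T+1$, and the monotonicity of $\rho$ gives the theorem. Otherwise $S\le2\epsilon^{-80}$, and Property 2 gives $R_T\le c\epsilon^{-40}\sqrt{VT}$. ∎
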